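# When Target Updates Stabilize Linear Q-Learning: Sharp Periods, Sharp Gains, and a Weaker Spectral Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee (2026) proved that deterministic linear Q-learning converges to the exact projected Q-Bellman solution for all sufficiently long target periods and all sufficiently small target gains, provided that projected Q-value iteration (PQVI) has joint spectral radius (JSR) below one. We weaken this hypothesis and determine how long the period and how small the gain must be.

For soft targets it suffices that some damped version of PQVI is JSR-stable. Apart from one boundary case, this is also necessary for JSR stability at small gains. With $n$ features and stability margin $\epsilon$, the worst-case period is proportional to $n\log(1/\epsilon)$ and the worst-case gain has order $\epsilon^{n-1}$. The bounds are explicit and are matched by instances on which the algorithms diverge. A soft update applied only periodically converges under the weaker hypothesis in polynomially many steps. This covers instances on which every hard period diverges and every ordinary soft gain either diverges or is exponentially slow. Finally, with sampled transitions, a constant online step-size and a vanishing gain, the target converges almost surely to the exact solution.

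## 1. Introduction

Bootstrapped reinforcement-learning methods usually compute their regression targets from a lagged copy of the parameter. Deep Q-learning refreshes this copy every $m$ steps [17], and actor-critic methods move it toward the online parameter with a small gain $\beta$ [16]. In both cases the user has to decide how slow the copy should be.

For Q-learning with linear function approximation, Lee [12] analyzed both mechanisms without projection, truncation or regularization. Let $\mathcal A$ be the switching family of PQVI. The main result of [12] is that $\rho(\mathcal A)<1$ implies exact convergence for all large $m$ and all small $\beta$. Its thresholds come from continuity and norm-equivalence arguments and have no stated size. That paper does not ask whether the hypothesis is needed, and it leaves the sampled algorithm to a later analysis. We strengthen the result in four ways.

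The first concerns the hypothesis. We define a damped exponent $\Lambda\le\rho(\mathcal A)-1$ and show that the soft-target JSR equals $1+\beta\Lambda+o(\beta)$ for both update orderings (Theorem 6.2). Small gains therefore work whenever $\Lambda<0$. This can hold when PQVI and ordinary linear Q-learning both diverge, a regime in which the endpoint theorems of [12] give no guarantee.

The second concerns the thresholds. Suppose $\rho(\mathcal A)\le1-\epsilon$. Let $L$ bound the PQVI modes, and let $r$ be the contraction factor of one online step with a frozen target. The worst-case critical period and gain satisfy
$$
r^{m^\star}\approx\epsilon\,(\epsilon/L)^{n-1},\qquad \beta^\star\approx(1-r)(\epsilon/L)^{n-1}.
$$
For $r\ge1/2$, $L\ge2$ and $\epsilon\le1/12$, these relations hold in both directions up to a factor $C^n$ with $C$ absolute (Corollary 7.3). They do not involve the number of states, actions or policies. In particular, the necessary lag is linear in $n$ for hard targets and exponential in $n$ for soft targets.

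The third combines the advantages of the two mechanisms. A soft update performed once every $m$ online steps needs only $\Lambda<0$, and it converges in a number of steps polynomial in $n$, $L$, $1/|\Lambda|$ and $1/(1-r)$ (Corollary 6.3). None of the three schemes in [12] has this property (Corollary 7.4).

The fourth concerns sampling. Under $\Lambda<0$, the sampled soft-target algorithm with a constant online step-size and a vanishing gain has a target that converges almost surely to the exact solution (Theorem 8.1).

The main tool is a Lyapunov norm whose distortion is explicitly bounded and improves by a factor of order $\epsilon/L$ once a single direction is removed. The lag of a soft target in that direction can be absorbed without losing stability margin. This is why the gain exponent is $n-1$ rather than $n$.

## 2. Related Works

The closest work is [12]. We use its setting, its hard-target boundary map and its slow coordinate. The underlying switching model is due to Lee and Lim [15], and [13] extends the endpoint arguments of [12] to geometrically averaged periods. The thresholds in these target-update results are qualitative.

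Quantitative advice on the period is available in the tabular case [14, 23] and for policy evaluation [9], and [21] studies the lag and variance of target filters. Convergent target-network variants of linear Q-learning use projections and regularization [24], truncation [3], or restrictions on the features [2]. The idea that a slow target follows a continuous-time version of PQVI is familiar from the two-time-scale analyses [2, 24]. Reduced models of singularly perturbed switching systems are studied in [5]. Periodic soft updates are used in TD3 [10], so our contribution for that rule is the guarantee and the separation.

Epperlein and Wirth [8] conjectured a uniform polynomial bound on matrix products and local $1/n$-Hölder continuity of the JSR. Proofs of both appear in Colbrook and Stepaniants [6, Theorems 2.1 and 2.3]. Lemma 4.2(a),(b) and Corollary 4.3 below are statements of this kind, and we claim no priority for their exponents. Apart from constants, the sufficient period in Theorem 5.1 is a direct consequence of such an estimate. We give a separate construction because we need explicit constants and the additional property in Lemma 4.2(c). Hölder continuity alone does not give the soft-target threshold: applied to the augmented family, it produces an error of order $\beta^{1/(2n)}$, while the available margin has order $\beta\epsilon$.

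Several proof ideas are borrowed. Our norm rescales along a flag, as in [8], and the flag is chosen by the greedy rule of reduced-basis methods [7]. Our divergent instances amplify errors along a chain, a mechanism also behind the statistical lower bounds of [22]. The sampled analysis uses the smoothing method of [4] and the fact, exploited in [1], that averaging removes the noise of constant-step least squares.

## 3. Preliminaries and Linear-Approximation Setup

### 3.1 Notation and the Joint Spectral Radius

The Euclidean norm is $\|\cdot\|_2$. The operator norm induced by a norm $q$ is $\|\cdot\|_q$, and $\operatorname{co}$ denotes the convex hull. For a bounded matrix family $\mathcal H$, the JSR is
$$
\rho(\mathcal H):=\lim_{k\to\infty}\sup_{A_1,\dots,A_k\in\mathcal H}\|A_k\cdots A_1\|_2^{1/k}.
$$
The Rota–Strang formula [19] states that
$$
\rho(\mathcal H)=\inf_{p}\ \sup_{A\in\mathcal H}\|A\|_p,\tag{3.1}
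$$
where the infimum is over all norms. We also use three standard facts [11]. The JSR is invariant under a common similarity. The products of length $K$ form a family with JSR $\rho(\mathcal H)^K$. The JSR of a block-triangular family is the largest JSR of its diagonal block families.

### 3.2 Discounted Markov Decision Processes with Linear Function Approximation

Consider a finite Markov decision process (MDP) with transition matrix $P$, expected reward vector $R$ and discount factor $\gamma\in(0,1)$. The feature matrix $\Phi$ has rows $\phi(s,a)^\top$, where $\phi(s,a)\in\mathbb R^n$ and $n\ge2$. The diagonal matrix $D$ contains the sampling distribution $d(s,a)$. For a step-size $\alpha$, put
$$
V_\theta(s):=\max_a\phi(s,a)^\top\theta,\qquad M:=\Phi^\top D\Phi,\qquad E:=I-\alpha M .
$$
We keep the standing conditions of [12].

**Assumption 3.1.** $\Phi$ has full column rank, $d$ has full support, and $0<\alpha<2/\lambda_{\max}(M)$.

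Unsubscripted norms refer to the inner product $\langle x,y\rangle:=x^\top My$. Thus $\|x\|$ is the $L^2(d)$ norm of the function $\Phi x$. The matrix $E$ is self-adjoint for this inner product, and
$$
r:=\|E\|=\max\{|1-\alpha\lambda_{\min}(M)|,\ |1-\alpha\lambda_{\max}(M)|\}<1 .
$$

The PQVI map is $T(\theta):=M^{-1}\Phi^\top D(R+\gamma PV_\theta)$, and the projected Q-Bellman equation is $\theta=T(\theta)$. For a deterministic policy $\pi$, let $(\Pi^\pi Q)(s):=Q(s,\pi(s))$. The PQVI family is
$$
\mathcal A:=\{A_\pi:=\gamma M^{-1}\Phi^\top DP\Pi^\pi\Phi\}.
$$
Any segment in parameter space splits into finitely many pieces, on each of which one policy is greedy. Summing over the pieces gives the linearization used in [12, 15]: for all $\theta,\theta'$,
$$
T(\theta)-T(\theta')=A(\theta-\theta')\quad\text{for some }A\in\operatorname{co}(\mathcal A).\tag{3.2}
$$

Throughout, $L\ge1$ satisfies $\|A_\pi\|\le L$ for all $\pi$. Since $\Phi A_\pi x$ is the orthogonal projection of $\gamma P\Pi^\pi\Phi x$ onto the range of $\Phi$, Jensen's inequality shows that one admissible choice is
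$$
L=\max\{1,\gamma\sqrt{C_d}\},\qquad C_d:=\max_{s',a'}\frac{\sum_{s,a}d(s,a)P(s'\mid s,a)}{d(s',a')}.
$$
Given a margin $\epsilon\in(0,1]$, we write
$$
\kappa:=(6L/\epsilon)^{n-1}.
$$

### 3.3 Target-Update Recursions

One online update with frozen target $\bar\theta$ is
$$
\theta\mapsto\theta+\alpha\Phi^\top D(R+\gamma PV_{\bar\theta}-\Phi\theta)=E\theta+(I-E)T(\bar\theta).
$$
Suppose the target is updated with gain $\beta\in(0,1]$ once every $m$ online updates. With $k$ counting target updates, the recursion is
$$
\theta_{k+1}=E^m\theta_k+(I-E^m)T(\bar\theta_k),\qquad
\bar\theta_{k+1}=(1-\beta)\bar\theta_k+\beta\theta_{k+\iota},\tag{3.3}
$$
where $\iota\in\{0,1\}$ selects the ordering.

This contains the three schemes of [12]. The periodic hard update, $m$-DLQL, has $\beta=\iota=1$ and $\bar\theta_0=\theta_0$, and its case $m=1$ is ordinary deterministic linear Q-learning (DLQL). The soft updates SDLQL1 and SDLQL2 have $m=1$, with $\iota=1$ and $\iota=0$ respectively.

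Let $\theta^\star=T(\theta^\star)$, $x_k:=\theta_k-\theta^\star$ and $y_k:=\bar\theta_k-\theta^\star$. By (3.2), there are $A_k\in\operatorname{co}(\mathcal A)$ with
$$
x_{k+1}=E^mx_k+(I-E^m)A_ky_k,\qquad y_{k+1}=(1-\beta)y_k+\beta x_{k+\iota}.\tag{3.4}
$$
We write $\mathcal A_{m,\beta}$ for the family of $2n\times2n$ matrices that (3.4) defines as $A_k$ ranges over $\mathcal A$. The ordering is suppressed in this notation. The online errors inside a period are $E^ix_k+(I-E^i)A_ky_k$, so they vanish in the limit whenever $(x_k,y_k)\to0$.

## 4. Damped PQVI as the Fixed-Point Benchmark

For $h\in(0,1]$ and a family $\mathcal H$, let $\mathcal H^h:=\{(1-h)I+hA:A\in\mathcal H\}$. Then $\mathcal A^h$ is the switching family of the damped iteration $\theta\mapsto(1-h)\theta+hT(\theta)$. The first lemma defines the quantity that will replace $\rho(\mathcal A)$.

**Lemma 4.1.** The function $\lambda(h):=(\rho(\mathcal A^h)-1)/h$ is nondecreasing. Its limit
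$$
\Lambda:=\lim_{h\downarrow0}\lambda(h)
$$
lies in $[-1-L,\ \rho(\mathcal A)-1]$. If $\Lambda<0$, the projected Q-Bellman equation has a unique solution $\theta^\star$.

*Proof.* For $h'\le h$ we have $\mathcal A^{h'}=(\mathcal A^h)^{h'/h}$. By (3.1), $\rho(\mathcal A^{h'})\le1-h'/h+(h'/h)\rho(\mathcal A^h)$, which is the monotonicity. Every eigenvalue of a matrix in $\mathcal A^h$ has modulus at least $1-h-hL$, which gives the lower bound. If $\Lambda<0$, then $\rho(\mathcal A^h)<1$ for some $h$. By (3.1) and (3.2), the damped map is then a contraction in some norm, and it has the same fixed points as $T$. ∎

For a single mode $A$, the number $1+\Lambda$ is the largest real part of an eigenvalue of $A$. In that case, passing from $\rho(\mathcal A)<1$ to $\Lambda<0$ replaces the unit disk by a half-plane.

The next lemma supplies the Lyapunov norm. Part (c) is the property needed for soft targets.

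**Lemma 4.2.** Let $\mathcal H$ be a nonempty family of operators of norm at most $L$ on a real inner-product space of dimension $n\ge2$. Let $h\in(0,1]$, $0<\eta\le L$ and $G:=3L/\eta$. There are a norm $q$ and a vector $f$ with $\|f\|=1$ such that:

(a) $\|S\|_q\le\rho(\mathcal H^h)+h\eta$ for every $S\in\operatorname{co}(\mathcal H^h)$;

(b) $\|x\|\le q(x)\le G^{n-1}\|x\|$ for every $x$;

(c) every $x$ can be written as $x'+sf$ with $|s|\le2\|x\|$ and $q(x')\le\sqrt2\,G^{n-2}\|x\|$.

*Proof.* See Appendix A. ∎

Parts (a) and (b) give a version of the Hölder estimate of [6] with an absolute constant.

**Corollary 4.3.** If two such families $\mathcal H,\mathcal H'$ have Hausdorff distance at most $\delta$, where $\delta>0$, then
$$
|\rho(\mathcal H)-\rho(\mathcal H')|\le4L^{1-1/n}\delta^{1/n}.
$$

*Proof.* Put $\eta:=3L^{1-1/n}\delta^{1/n}$. If $\eta>L$, the claim holds because both radii lie in $[0,L]$. Otherwise Lemma 4.2 with $h=1$ gives $\rho(\mathcal H')\le\rho(\mathcal H)+\eta+\delta G^{n-1}$, and $\delta G^{n-1}=\eta/3$. Now exchange the two families. ∎

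The definition of $\Lambda$ does not say how much damping is needed. The following lemma makes this explicit. We use the two alternative conditions
$$
\text{(J)}\quad\rho(\mathcal A)\le1-\epsilon,\quad\beta\le\frac12;\qquad\qquad
\text{(D)}\quad\Lambda<-\epsilon,\quad\beta\le\frac{\epsilon}{768\,n^4L^2}.
$$

**Lemma 4.4.** Put $(H,J):=(2,1)$ under (J) and $(H,J):=(8n^2L,L)$ under (D). There are $q$ and $f$ satisfying Lemma 4.2(b),(c) with $G=6L/\epsilon$ such that, for all $A\in\operatorname{co}(\mathcal A)$ and $B:=A-I$,
$$
\|I+\beta B\|_q\le1-\frac{\beta\epsilon}4,\qquad\|B\|_q\le H\le\frac1\beta,\qquad\|Ax\|\le Jq(x).\tag{4.1}
$$

*Proof.* Under (J), apply Lemma 4.2 with $h=1$ and $\eta=\epsilon/2$. Then $\|A\|_q\le1-\epsilon/2$, and all three bounds follow.

Under (D), choose $h$ with $\lambda(h)\le-\epsilon$ and again take $\eta=\epsilon/2$. The third bound follows from (b). Part (a) gives $\|I+hB\|_q\le1-h\epsilon/2$. Since $I-tB=(1+t/h)I-(t/h)(I+hB)$,
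$$
q((I-tB)x)\ge(1+t\epsilon/2)\,q(x)\qquad\text{for all }t>0.\tag{4.2}
$$

We bound $\|B\|_q$ by an elementary form of Schäffer's inequality [20]. Let $t:=1/(2nL)$ and $C:=I-tB$. Then $\|C^{-1}\|_q\le1$ by (4.2), and $|\det C|\le(1+1/n)^n\le3$ because $\|B\|\le2L$. Choose $u_1,\dots,u_n$ in the unit ball of $q$ that maximize $|\det(u_1,\dots,u_n)|$. For $q(x)\le1$, write $Cx=\sum_ic_iu_i$, so that $x=\sum_ic_iC^{-1}u_i$. The vectors $x$ and $C^{-1}u_i$ lie in the unit ball, so Cramer's rule gives $|c_i|\le|\det C|\le3$. Hence $\|C\|_q\le3n$ and $\|B\|_q\le(1+3n)/t\le H$.

Finally, $I+\beta B=(I-\beta B)^{-1}(I-\beta^2B^2)$ and $\beta H^2\le\epsilon/12$. By (4.2),
$$
\|I+\beta B\|_q\le\frac{1+\beta^2H^2}{1+\beta\epsilon/2}\le1-\frac{\beta\epsilon}3+\beta^2H^2\le1-\frac{\beta\epsilon}4 .\qquad∎
$$

## 5. $m$-DLQL: An Explicit Target Period

For hard targets, (3.4) reduces to the boundary map of [12],
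$$
x_{k+1}=\big[A_k+E^m(I-A_k)\big]x_k .
$$
Let $\mathcal A_m:=\{A+E^m(I-A):A\in\mathcal A\}$. The next theorem gives a rate for the large-period limit and a period that is certain to work.

**Theorem 5.1.** For every $m\ge1$,
$$
|\rho(\mathcal A_m)-\rho(\mathcal A)|\le12L\,r^{m/n}.
$$
If $\rho(\mathcal A)\le1-\epsilon$ and $r^m\le\epsilon/(8\kappa)$, then $\rho(\mathcal A_m)\le1-\epsilon/4$, and $m$-DLQL satisfies
$$
\|\theta_k-\theta^\star\|\le\kappa(1-\epsilon/4)^k\|\theta_0-\theta^\star\|.
$$

*Proof.* The families $\mathcal A$ and $\mathcal A_m$ have norms at most $3L$ and Hausdorff distance at most $2Lr^m$. Corollary 4.3 gives the first claim.

For the second, take $q$ from Lemma 4.2 with $h=1$ and $\eta=\epsilon/2$. Every $A\in\operatorname{co}(\mathcal A)$ satisfies $\|A\|_q\le1-\epsilon/2$ and
$$
q(E^m(I-A)x)\le\kappa r^m\|(I-A)x\|\le2\kappa r^mq(x)\le\tfrac\epsilon4\,q(x).
$$
Thus $q(x_{k+1})\le(1-\epsilon/4)q(x_k)$, and Lemma 4.2(b) completes the proof. ∎

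## 6. SDLQL1, SDLQL2, and Periodic Soft Targets: An Explicit Target Gain

We treat both orderings and all periods together. The relevant small parameter is the *lag*
$$
\tau:=\frac{\beta\,r^{\iota m}}{1-r^m},
$$
with the convention $0^0=1$. Put $F:=E^m$ and $B_k:=A_k-I$. Following [12], introduce a fast and a slow coordinate,
$$
v_k:=(I-F)^{-1}x_k,\qquad z_k:=y_k+\beta F^\iota v_k .
$$
In these coordinates, (3.4) becomes
$$
v_{k+1}=Fv_k+A_ky_k,\qquad z_{k+1}=z_k+\beta B_ky_k,\qquad y_k=z_k-\beta F^\iota v_k.\tag{6.1}
$$
To check the middle identity, note that $z_{k+1}=(1-\beta)y_k+\beta v_{k+1}$ when $\iota=1$, and $z_{k+1}=(1-\beta)y_k+\beta(I-F)v_k+\beta v_{k+1}$ when $\iota=0$. Then substitute $v_{k+1}$.

The following theorem is the main convergence result.

**Theorem 6.1.** Suppose that one of the following holds:

(i) condition (J) and $\tau\le1/(60\kappa)$;

(ii) condition (D) and $\tau\le1/(60n^2L\kappa)$.

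Then $\rho(\mathcal A_{m,\beta})\le1-\beta\epsilon/8$. From every initialization, (3.3) converges to $(\theta^\star,\theta^\star)$, and
$$
\|\bar\theta_k-\theta^\star\|\le2\Big(1-\frac{\beta\epsilon}8\Big)^k\big(\kappa\|\bar\theta_0-\theta^\star\|+\|\theta_0-\theta^\star\|\big).
$$

*Proof.* See Appendix B. ∎

For SDLQL1 and SDLQL2 it is therefore enough to take
$$
\beta\le\frac{1-r}{60\kappa}\quad\text{if }\rho(\mathcal A)\le1-\epsilon,\qquad\qquad
\beta\le\frac{1-r}{128\,n^4L\kappa}\quad\text{if }\Lambda<-\epsilon .
$$
The next theorem shows that $\Lambda$ is the correct small-gain quantity.

**Theorem 6.2.** For every fixed $m$ and either ordering,
$$
\rho(\mathcal A_{m,\beta})=1+\beta\Lambda+o(\beta)\qquad\text{as }\beta\downarrow0 .
$$
Hence the augmented family is JSR-stable for all sufficiently small gains if $\Lambda<0$, and it has JSR above one for all sufficiently small gains if $\Lambda>0$.

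*Proof.* See Appendix C. ∎

A JSR above one concerns arbitrary switching. It implies actual divergence when the MDP has one action, but need not do so in general.

When $m=1$, the lag condition typically forces an exponentially small gain. For $\iota=1$, it can instead be met by a period that is logarithmic in $\kappa$.

**Corollary 6.3.** Suppose $\Lambda<-\epsilon$, and choose
$$
\iota=1,\qquad\beta=\frac{\epsilon}{768\,n^4L^2},\qquad m=\Big\lceil\frac{\log(2\kappa)}{1-r}\Big\rceil .
$$
For $\delta\in(0,1)$, the target error is at most $\delta(\|x_0\|+\|y_0\|)$ after
$$
O\!\left(\frac{n^5L^2\log(6L/\epsilon)}{(1-r)\,\epsilon^2}\Big(n\log\frac{6L}\epsilon+\log\frac1\delta\Big)\right)
$$
online updates, where the implied constant is absolute.

*Proof.* We have $r^m\le1/(2\kappa)$, so $\tau\le\beta/\kappa\le1/(60n^2L\kappa)$. By Theorem 6.1(ii), it suffices to perform $\lceil8(\beta\epsilon)^{-1}\log(2\kappa/\delta)\rceil$ target updates, each of which costs $m$ online updates. ∎

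## 7. Matching Divergence Results

We now show that the thresholds are limitations of the algorithms themselves. The instances below have one action, so the recursion is linear. An eigenvalue outside the closed unit disk then makes the iterates unbounded for every initialization outside a proper subspace, and we say that the recursion *diverges*. The first lemma realizes prescribed matrices by an MDP.

**Lemma 7.1.** Let $\gamma\in(0,1)$, $\alpha>0$ and $A\in\mathbb R^{n\times n}$, and let $E$ be symmetric with $\|E\|_2<1$. There is a zero-reward, one-action instance with $3n+1$ states that satisfies Assumption 3.1 and $I-\alpha M=E$, and whose PQVI mode is $A$ in the coordinates $M^{1/2}\theta$. In these coordinates, $\|\cdot\|$ is the Euclidean norm and $E$ is unchanged.

*Proof.* Put $X:=I/2$ and $Y:=2A/\gamma$. Choose $t\in(0,1]$ with $tY^\top Y\preceq\frac34I$, and let $Z:=(\frac34I-tY^\top Y)^{1/2}$.

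Take three groups of $n$ states. Their feature rows are the rows of $\sqrt{4n}\,X$, $\sqrt{4n}\,Y$ and $\sqrt{4n}\,Z$. Their sampling probabilities per state are $1/(4n)$, $t/(4n)$ and $1/(4n)$. One further state has zero features and the remaining probability. The $i$th state of the first group moves to the $i$th state of the second group, and every other state moves to the zero-feature state.

The resulting feature matrix $\Psi$ satisfies $\Psi^\top D\Psi=X^\top X+tY^\top Y+Z^\top Z=I$ and $\gamma\Psi^\top DP\Psi=\gamma X^\top Y=A$. Set $M:=(I-E)/\alpha$ and $\Phi:=\Psi M^{1/2}$. Then $\Phi^\top D\Phi=M$, and the PQVI mode is $M^{-1/2}AM^{1/2}$. ∎

A Jordan block near $-1$ is the difficult case for hard targets, and a Jordan block near $+1$ is the difficult case for soft targets. In each part below, a single instance serves for all the stated periods and gains.

**Theorem 7.2.** Let $n\ge2$, $L\ge2$, $0<\epsilon\le1/12$, $r\in(0,1)$, $\gamma\in(0,1)$ and $\alpha>0$. Put $\underline\kappa:=((L-1)/\epsilon)^{n-1}$. There are two instances with $\|E\|=r$, mode norm at most $L$ and $\rho(\mathcal A)=1-\epsilon$ such that:

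(i) on the first, $m$-DLQL diverges whenever $r^m\ge2\epsilon/\underline\kappa$;

(ii) on the second, (3.3) diverges in both orderings whenever $\beta r^m/(1-r^m)\ge60n/\underline\kappa$.

*Proof.* Let $\ell:=L-1$, let $N$ be the matrix with ones on the superdiagonal and zeros elsewhere, and let $u:=(e_1-e_n)/\sqrt2$. We use Lemma 7.1 with $E=r\,uu^\top$, so that $E^m=\delta\,uu^\top$ with $\delta:=r^m$. Note that $\underline\kappa\ge12$. For $w>0$, the finite Neumann series gives
$$
u^\top(wI-\ell N)^{-1}u=\frac1w\Big(1-\frac12(\ell/w)^{n-1}\Big).\tag{7.1}
$$

(i) Take $A:=-(1-\epsilon)I-\ell N$, so that $I+A=\epsilon I-\ell N$. Use the rank-one determinant formula, the identity $(I-A)(I+A)^{-1}=2(I+A)^{-1}-I$, and (7.1). This gives
$$
\det\big(I+A+\delta uu^\top(I-A)\big)=\epsilon^n\Big(1-\delta-\delta\,\frac{\underline\kappa-2}{\epsilon}\Big).
$$
The right side is negative when $\delta\ge2\epsilon/\underline\kappa$. The boundary map therefore has a real eigenvalue below $-1$.

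(ii) Take $A:=(1-\epsilon)I+\ell N$ and put $\tau_1:=\beta\delta/(1-\delta)$. We seek an eigenvector $(x,y)$ of (3.4) with eigenvalue $\mu=1+\beta s$, where $s>0$. The target row is equivalent to $x=(1+s)\mu^{-\iota}y$. Since
$$
(I-E^m)^{-1}(\mu I-E^m)=\mu I+\tau_1s\,uu^\top,
$$
the online row then becomes
$$
\big[wI-\ell N+\tau_1s(1+s)\mu^{-\iota}uu^\top\big]y=0,\qquad w:=(1+s)\mu^{1-\iota}-1+\epsilon .
$$
By (7.1), a nonzero solution exists exactly when
$$
\chi(s):=1-\tau_1\frac{s(1+s)}{\mu^\iota w}\Big(\frac12(\ell/w)^{n-1}-1\Big)=0 .
$$
The function $\chi$ is continuous on $[0,\infty)$, and $\chi(0)=1$. At $s=\epsilon/(3n)$ we have $w\le\epsilon+3s=\epsilon(1+1/n)$. At this point,
$$
\frac{1+s}{\mu^\iota}\ge1,\qquad\frac sw\ge\frac1{3(n+1)},\qquad\frac12(\ell/w)^{n-1}-1\ge\frac{\underline\kappa}6-1\ge\frac{\underline\kappa}{12}.
$$
Hence $\chi(\epsilon/(3n))\le1-\tau_1\underline\kappa/(36(n+1))<0$. So $\chi$ has a positive zero, which gives an eigenvalue $\mu>1$. ∎

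To compare the two sides, consider all instances with $n$ features, $\|E\|\le r$, mode norms at most $L$ and $\rho(\mathcal A)\le1-\epsilon$. Let $m^\star$ be the least integer such that $m$-DLQL converges from every initialization on all of them for every $m\ge m^\star$. For either SDLQL1 or SDLQL2, let $\beta^\star$ be the supremum of the numbers $b\le1$ such that the same holds for every $\beta\in(0,b]$. Theorems 5.1, 6.1(i) and 7.2 give the following.

**Corollary 7.3.** For the parameters of Theorem 7.2,
$$
\frac{\log(\underline\kappa/(2\epsilon))}{\log(1/r)}<m^\star\le\Big\lceil\frac{\log(8\kappa/\epsilon)}{\log(1/r)}\Big\rceil,\qquad\qquad
\frac{1-r}{60\kappa}\le\beta^\star\le\frac{60n(1-r)}{r\,\underline\kappa},
$$
where $\kappa/\underline\kappa\le12^{n-1}$. In particular, as $\epsilon\downarrow0$ with $n,L,r$ fixed,
$$
m^\star=\frac{n\log(1/\epsilon)}{\log(1/r)}+O(1),\qquad\beta^\star=\Theta(\epsilon^{n-1}).
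$$

Adding one coordinate to the second instance separates periodic soft targets from all three schemes of [12].

**Corollary 7.4.** For each $n\ge5$ there are an instance with $n+1$ features and a step-size such that $L=2$, $r=1/2$, $\Lambda=-1/12$, and:

(i) PQVI diverges, and $m$-DLQL diverges for every $m\ge1$;

(ii) for every $\beta\in(0,1]$, SDLQL1 and SDLQL2 have spectral radius at least $1-240n\cdot12^{1-n}$;

(iii) a periodic soft target converges with asymptotic factor at most $1-c/n^5$ per online update, where $c>0$ is absolute.

*Proof.* Take $A$ and $E$ from the proof of Theorem 7.2(ii) with $L=2$, $\epsilon=1/12$ and $r=1/2$. Apply Lemma 7.1 to $\operatorname{diag}(A,-2)$ and $\operatorname{diag}(E,0)$. The last coordinate decouples and satisfies $x_{k+1}=-2y_k$, which proves (i).

For (ii), put $\bar\beta:=60n\cdot12^{1-n}$, which is at most $1/12$. If $\beta\ge\bar\beta$, the first $n$ coordinates give an eigenvalue above one. Suppose $\beta<\bar\beta$. For SDLQL1, the last coordinate has eigenvalue $1-3\beta$. For SDLQL2, its characteristic polynomial is $\mu^2-(1-\beta)\mu+2\beta$. This equals $12\beta^2-\beta\le0$ at $\mu=1-4\beta$, so it has a real root at least $1-4\beta$.

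Part (iii) follows from Theorem 6.1(ii) with the parameters of Corollary 6.3 for margin $1/13$. There $\beta$ has order $n^{-4}$ and $m$ has order $n$. ∎

## 8. Sampled Soft Targets at a Constant Online Step-Size

Let the transitions $(s_k,a_k,s_k')$ be independent, with $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$. The observed reward $R_k$ is a fixed function of the transition. Write $\phi_k:=\phi(s_k,a_k)$. From a deterministic initialization, the sampled soft-target algorithm is
$$
\theta_{k+1}=\theta_k+\alpha\phi_k\big(R_k+\gamma V_{\bar\theta_k}(s_k')-\phi_k^\top\theta_k\big),\qquad
\bar\theta_{k+1}=(1-\beta_k)\bar\theta_k+\beta_k\theta_{k+\iota}.
$$
Because $\alpha$ is constant, the online parameter generally keeps fluctuating. The next theorem shows that the target still reaches the exact solution, without knowledge of any of the thresholds above.

**Theorem 8.1.** Suppose $\Lambda<0$ and $\alpha\max_{s,a}\|\phi(s,a)\|_2^2<2$. Let $\beta_k=b/(k+b)$ with $b>0$. In either ordering, $\bar\theta_k\to\theta^\star$ almost surely. Moreover, there is $b_0$, depending only on $\mathcal A$, such that $\mathbb E\|\bar\theta_k-\theta^\star\|^2=O(1/k)$ whenever $b>b_0$.

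*Proof.* See Appendix D. ∎

## 9. Conclusion

Hard and soft targets have different strengths. Long hard periods inherit the JSR of PQVI itself, and they need a period only linear in the number of features. Small soft gains need only the damped condition $\Lambda<0$, but the gain may have to be exponentially small in that number. Periodic soft updates work under the damped condition at polynomial cost. The same condition gives exact convergence of the sampled target at a constant online step-size.

Some gaps remain. The bounds of Corollary 7.3 differ by a factor $C^n$ in $\beta^\star$ and in $r^{m^\star}$. We have not shown that the extra factor $n^2L$ in Theorem 6.1(ii), or the powers of $n$ in Corollary 6.3, are necessary. The boundary case $\Lambda=0$ and Markovian sampling are not treated.

# Appendix

## A. Argument for Lemma 4.2

By (3.1), choose a norm $p$ with $\|S\|_p\le\varrho:=\rho(\mathcal H^h)+h\eta/4$ for all $S\in\mathcal H^h$. The distortion of $p$ is uncontrolled. We reduce it by reweighting a chain of quotient seminorms.

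**A greedy flag.** Start with $U_n:=\{0\}$. For $j=n,\dots,1$, define
$$
p_j(x):=\min_{u\in U_j}p(x-u),\qquad w_j:=\max_{\|x\|=1}p_j(x).
$$
Let $f_j$ attain this maximum, and put $U_{j-1}:=U_j+\mathbb Rf_j$. Each $U_j$ with $j\ge1$ is a proper subspace, so $w_j>0$.

By the Hahn–Banach theorem, there is a linear functional $\varphi$ with $|\varphi|\le p_j$ and $\varphi(f_j)=w_j$. Since $p_j\le w_j\|\cdot\|$, the equality case of the Cauchy–Schwarz inequality forces $\varphi=w_j\langle f_j,\cdot\rangle$. Therefore
$$
w_j|\langle f_j,x\rangle|\le p_j(x)\le w_j\|x\|\qquad\text{for all }x.\tag{A.1}
$$
In particular $f_j\perp U_j$. So $f_1,\dots,f_n$ is an orthonormal basis and $U_j=\operatorname{span}\{f_i:i>j\}$. Also $p_1\le\dots\le p_n=p$, and hence $w_1\le\dots\le w_n$.

**Weights and part (b).** Put $g:=\eta/(\sqrt8L)\le1$ and $t_n:=1$. Define, in decreasing order of $j$,
$$
b_j:=t_jw_j,\qquad\sigma_j:=\Big(\sum_{i\ge j}b_i^{-2}\Big)^{1/2},\qquad t_j:=\max\Big\{t_{j+1},\frac{g}{w_j\sigma_{j+1}}\Big\}\quad(j<n).
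$$
Then $t_1\ge\dots\ge t_n$, and $b_j=\max\{t_{j+1}w_j,\ g/\sigma_{j+1}\}\le b_{j+1}$. From $b_j\ge g/\sigma_{j+1}$ we get
$$
\sigma_j^2\le(1+g^{-2})\sigma_{j+1}^2\le G^2\sigma_{j+1}^2.\tag{A.2}
$$
Let $q_0:=\max_jt_jp_j$ and $q:=\sigma_1q_0$. These are norms because $p_n$ is a norm. By (A.1),
$$
|\langle f_i,x\rangle|\le q_0(x)/b_i,\qquad q_0(x)\le b_n\|x\|.\tag{A.3}
$$
The first inequality gives $\|x\|\le q(x)$. The second, together with (A.2) and $\sigma_nb_n=1$, gives $q(x)\le G^{n-1}\|x\|$.

**Part (a).** By convexity it suffices to consider $S=(1-h)I+hA$ with $A\in\mathcal H$. Let $q_0(x)\le1$. We bound each term $t_jp_j(Sx)$.

For $j=n$ the term is $p(Sx)\le\varrho$. If $j<n$ and $t_j=t_{j+1}$, the term is at most the one with index $j+1$. It remains to treat $j<n$ with $b_j\sigma_{j+1}=g$.

Choose $u\in U_j$ with $p(x-u)=p_j(x)\le1/t_j$. For $i>j$, (A.1) gives
$$
|\langle f_i,x-u\rangle|\le\frac{p(x-u)}{w_i}\le\frac1{t_jw_i}\le\frac1{b_i}.
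$$
With (A.3), this yields $|\langle f_i,u\rangle|\le2/b_i$ for $i>j$, and so $\|u\|\le2\sigma_{j+1}$. Now $Sx=S(x-u)+(1-h)u+hAu$ and $p_j(u)=0$. Hence
$$
t_jp_j(Sx)\le t_jp(S(x-u))+hb_j\|Au\|\le\varrho+2hLg=\varrho+\frac{h\eta}{\sqrt2}\le\rho(\mathcal H^h)+h\eta .
$$

**Part (c).** Let $f:=f_n$. Given $x$, choose $s$ such that $x':=x-sf$ satisfies $p(x')=p_{n-1}(x)$. For $j<n$ we have $p_j(x')=p_j(x)$, because $f\in U_j$. Since $t_n\le t_{n-1}$, it follows that $q_0(x')\le b_{n-1}\|x\|$. By (A.2),
$$
q(x')\le G^{n-2}\sigma_{n-1}b_{n-1}\|x\|\le\sqrt2\,G^{n-2}\|x\|.
$$
Finally, (A.3) gives $|s|\le\|x\|+|\langle f,x'\rangle|\le\|x\|+q_0(x')/b_n\le2\|x\|$. ∎

## B. Argument for Theorem 6.1

Take $q,f,H,J$ from Lemma 4.4, and put
$$
\bar r:=r^m,\qquad\nu:=\frac{2J}{1-\bar r},\qquad\omega:=2J\tau,\qquad\kappa':=\frac{\kappa\epsilon}{4L}.
$$
The constant $\sqrt2\,G^{n-2}$ in Lemma 4.2(c) is at most $\kappa'$. The hypotheses imply
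$$
L\tau\le\frac1{20},\qquad\omega\kappa'(H+12L)\le\frac\epsilon8.\tag{B.1}
$$
The first inequality follows from $\kappa\ge6L$. The left side of the second is at most $7\tau\kappa\epsilon$ in case (i), and at most $\frac{11}2n^2L\tau\kappa\epsilon$ in case (ii).

In the coordinates $(v,z)$ of (6.1), define
$$
\Omega:=\{(v,\ \zeta+tf):\ \|v\|\le\nu,\ q(\zeta)\le1,\ |t|\le4\omega\}.
$$
This set is compact, convex and symmetric, and it has nonempty interior. It is therefore the unit ball of a norm. We show that every mode maps $\Omega$ into $(1-\beta\epsilon/8)\Omega$.

Fix $A\in\operatorname{co}(\mathcal A)$ and a point $(v,z)$ of $\Omega$, with $z=\zeta+tf$ as above. Let $(v^+,z^+)$ be its image. Put $B:=A-I$, $S:=I+\beta B$ and $\xi:=\beta F^\iota v$. Then $\|\xi\|\le\omega$ and $y=\zeta+tf-\xi$.

**The fast coordinate.** By (4.1) and (B.1), $\|Ay\|\le J+5L\omega\le3J/2$. Hence
$$
\|v^+\|\le\bar r\nu+\frac{3J}2=\Big(1-\frac{1-\bar r}4\Big)\nu\le\Big(1-\frac{\beta\epsilon}8\Big)\nu .
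$$
The last step uses $\beta/(1-\bar r)\le\beta+\tau\le2$ and $\epsilon\le1$.

**The direction $f$ is almost an eigenvector.** By Lemma 4.2(c), $Af=af+g$ for a scalar $a$ and a vector $g$ with $q(g)\le\kappa'L$. Thus $Sf=c_0f+\beta g$, where $c_0:=1+\beta(a-1)$. Apply (4.1) to the identities $c_0f=Sf-\beta g$ and $(1-c_0)f=\beta g-\beta Bf$. This gives
$$
c_0\le1-\frac{\beta\epsilon}4+\frac{\beta q(g)}{q(f)},\qquad1-c_0\le1+\frac{\beta q(g)}{q(f)} .
$$
Let $c$ be the point of $[0,1-\beta\epsilon/4]$ nearest to $c_0$. Then $|c-c_0|\,q(f)\le\beta q(g)$, and so
$$
Sf=cf+g',\qquad0\le c\le1-\frac{\beta\epsilon}4,\qquad q(g')\le2\beta\kappa'L.\tag{B.2}
$$

**The slow coordinate.** By Lemma 4.2(c), $\xi=\xi'+sf$ with $q(\xi')\le\kappa'\omega$ and $|s|\le2\omega$. From (6.1) and (B.2),
$$
z^+=Sz-(S-I)\xi=\zeta^++t^+f,
$$
where
$$
\zeta^+:=S\zeta-\beta B\xi'+(t-s)g',\qquad t^+:=ct+(1-c)s .
$$
Using (4.1), $|t-s|\le6\omega$ and (B.1), we obtain
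$$
q(\zeta^+)\le1-\frac{\beta\epsilon}4+\beta\omega\kappa'(H+12L)\le1-\frac{\beta\epsilon}8 .
$$
The number $t^+$ is a convex combination of $t$ and $s$, so
$$
|t^+|\le4\omega c+2\omega(1-c)=4\omega\,\frac{1+c}2\le4\omega\Big(1-\frac{\beta\epsilon}8\Big).
$$
This proves the inclusion. The JSR bound and the convergence of $(x_k,y_k)$ to zero follow, because the change of coordinates is invertible.

**The finite-time bound.** We have $\|v_0\|\le\nu\|x_0\|$ and
$$
q(z_0)\le\kappa(\|y_0\|+\tau\|x_0\|)\le\kappa\|y_0\|+\|x_0\|.
$$
Thus $(v_0,z_0)\in(\kappa\|y_0\|+\|x_0\|)\Omega$. On $\Omega$ we have $\|y\|\le1+5\omega\le2$, by (B.1) and $J\le L$. Iterating the inclusion gives the stated estimate. ∎

## C. Argument for Theorem 6.2

All implied constants in this appendix are independent of $\beta$ and of the switching sequence. Write $\bar r:=r^m$. By (6.1), the modes of $\mathcal A_{m,\beta}$ are simultaneously similar to the matrices on the left below. We compare them with the triangular matrices on the right:
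$$
\begin{bmatrix}F-\beta AF^\iota&A\\-\beta^2BF^\iota&I+\beta B\end{bmatrix},\qquad\qquad
\begin{bmatrix}F&A\\0&I+\beta B\end{bmatrix}.
$$
For small $\beta$, both upper-left blocks have norm at most $(1+\bar r)/2$. Hence both matrices have operator norm at most $1+O(\beta)$ for the norm $\max\{\frac{1-\bar r}{2L}\|v\|,\|z\|\}$. Products of length at most $K:=\lceil1/\beta\rceil$ are therefore uniformly bounded.

Run the two systems for $K$ steps from the same unit vector with the same switching sequence. Their difference $(\Delta v_k,\Delta z_k)$ starts at zero and satisfies
$$
\|\Delta z_{k+1}\|\le(1+2\beta L)\|\Delta z_k\|+O(\beta^2),\qquad
\|\Delta v_{k+1}\|\le\bar r\|\Delta v_k\|+L\|\Delta z_k\|+O(\beta).
$$
Both differences are thus $O(\beta)$ for $k\le K$. The two families of length-$K$ products are uniformly bounded and have Hausdorff distance $O(\beta)$.

The triangular family has JSR $\max\{\bar r,1+\beta\lambda(\beta)\}$, which equals $1+\beta\lambda(\beta)$ for small $\beta$. Corollary 4.3 in dimension $2n$ now gives
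$$
\rho(\mathcal A_{m,\beta})^K=(1+\beta\lambda(\beta))^K+O(\beta^{1/(2n)})\longrightarrow\exp(\Lambda).
$$
Taking logarithms and using $K\beta\to1$ proves the expansion. ∎

## D. Argument for Theorem 8.1

Here $|\cdot|$ is the Euclidean norm, and $\mathbb E_k$ is the expectation conditional on the transitions before time $k$. The letter $C$ denotes deterministic constants that do not depend on $k$.

**A smooth Lyapunov function.** Since $\Lambda<0$, there are $h$, a norm $p$ and $\varrho\in(0,1)$ with $\|I+hB\|_p\le\varrho$ for all $B\in\operatorname{co}(\mathcal A)-I$. As in [4], consider the Moreau envelope
$$
U(z):=\min_u\{p(u)^2+|z-u|^2/t\},\qquad t>0 .
$$
It is convex, its gradient is Lipschitz, and $\nabla U(0)=0$. If $p\le c_p|\cdot|$, the Cauchy–Schwarz inequality gives $p(z)^2/(1+c_p^2t)\le U(z)\le p(z)^2$. Fix $t$ with $\varrho(1+c_p^2t)\le1$. Then $U(z+hBz)\le\varrho U(z)$, and convexity gives
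$$
\nabla U(z)^\top Bz\le-2c\,U(z),\qquad c:=\frac{1-\varrho}{2h}.\tag{D.1}
$$

**The online error.** We have $x_{k+1}=(I-\alpha\phi_k\phi_k^\top)x_k+g_k$ with $|g_k|\le C(1+|y_k|)$. Moreover,
$$
\mathbb E_k|(I-\alpha\phi_k\phi_k^\top)x_k|^2\le|x_k|^2-\alpha\big(2-\alpha\max_{s,a}|\phi(s,a)|^2\big)\,x_k^\top Mx_k .
$$
By Young's inequality, there is $a_0\in(0,1/3)$ with
$$
\mathbb E_k|x_{k+1}|^2\le(1-3a_0)|x_k|^2+C(1+|y_k|^2).\tag{D.2}
$$

**The slow coordinate.** Separating the conditional mean, write
$$
x_{k+1}=Ex_k+(I-E)(A_ky_k+w_k),
$$
where $A_k\in\operatorname{co}(\mathcal A)$ is determined by $\bar\theta_k$, $\mathbb E_kw_k=0$, and $|w_k|\le C(1+|x_k|+|y_k|)$. Put $v_k:=(I-E)^{-1}x_k$ and $z_k:=y_k+\beta_kE^\iota v_k$. The calculation that gave (6.1) now gives
$$
z_{k+1}=z_k+\beta_k(B_ky_k+w_k)+(\beta_{k+1}-\beta_k)E^\iota v_{k+1}.
$$
Since $0\le\beta_k-\beta_{k+1}\le\beta_k^2/b$ and $|y_k-z_k|\le C\beta_k|x_k|$,
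$$
|z_{k+1}-z_k-\beta_k(B_kz_k+w_k)|\le C\beta_k^2(1+|x_k|+|z_k|).
$$
The Lipschitz continuity of $\nabla U$ and (D.1) give a constant $C_1>0$ such that
$$
\mathbb E_kU(z_{k+1})\le(1-2c\beta_k)U(z_k)+C_1\beta_k^2\big(1+|x_k|^2+U(z_k)\big).\tag{D.3}
$$

**Combining the estimates.** We have $|y_k|^2\le CU(z_k)+C\beta_k^2|x_k|^2$. For all large $k$, (D.2) therefore implies
$$
\mathbb E_k|x_{k+1}|^2\le(1-2a_0)|x_k|^2+C(1+U(z_k)).
$$
Let $Y_k:=U(z_k)+(C_1/a_0)\beta_k^2|x_k|^2$. Combining the last estimate with (D.3) and $\beta_{k+1}\le\beta_k$, we obtain for all $k$ beyond a deterministic index
$$
\mathbb E_kY_{k+1}\le(1-2c\beta_k+C\beta_k^2)U(z_k)+(1-a_0)\frac{C_1}{a_0}\beta_k^2|x_k|^2+C\beta_k^2\le(1-c\beta_k)Y_k+C\beta_k^2 .
$$

The Robbins–Siegmund theorem [18] states that if nonnegative adapted sequences satisfy $\mathbb E_kY_{k+1}\le Y_k-Z_k+\varepsilon_k$ with $\sum_k\varepsilon_k<\infty$, then almost surely $Y_k$ converges and $\sum_kZ_k<\infty$. Here $Z_k=c\beta_kY_k$ and $\sum_k\beta_k=\infty$, so $Y_k\to0$ almost surely. Since $|y_k|^2\le CY_k$, the target converges to $\theta^\star$.

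Finally, let $b>b_0:=1/c$. Choose $K$ such that $K(c-1/b)\ge C$ and such that $\mathbb EY_k\le K\beta_k$ at one sufficiently large index. This is possible because each iterate takes finitely many values. If the bound holds at $k$, then
$$
\mathbb EY_{k+1}\le K\beta_k-(cK-C)\beta_k^2\le K(\beta_k-\beta_k^2/b)\le K\beta_{k+1}.
$$
By induction, $\mathbb E|y_k|^2=O(1/k)$. ∎
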